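\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bar{x}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{The optimal convergence radius of Newton's method for strongly subregular generalized equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal radius of local convergence of Newton's method for generalized equations under a majorant condition. The radius is governed by the modulus of strong subregularity, which can be smaller than the modulus of strong regularity by an arbitrary factor. In finite dimension the latter modulus has no influence on the radius, and strong regularity can be replaced by a topological condition. In infinite dimension it contributes exactly one further term. For Lipschitz derivatives in finite dimension we also show that, whichever linearization is fixed, the constant in the radius cannot be improved by $25\%$, or by $10\%$ if the graph of the linearization is locally a cone.
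\end{abstract}

\section{Introduction}
Let $X$ and $Y$ be real Banach spaces, $\Omega\subseteq X$ an open set, $f:\Omega\to Y$ a $C^1$ function and $F:X\rightrightarrows Y$ a mapping with closed graph. Our subject is the generalized equation
\begin{equation}\label{eq:ge}
f(x)+F(x)\ni 0,
\end{equation}
whose instances include nonlinear equations, variational inequalities and Karush--Kuhn--Tucker (KKT) systems; see \cite{DR}. Josephy \cite{Josephy} extended Newton's method to such problems through the iteration
\begin{equation}\label{eq:newton}
f(x_k)+f'(x_k)(x_{k+1}-x_k)+F(x_{k+1})\ni 0,\qquad k=0,1,\ldots,
\end{equation}
which for KKT systems is sequential quadratic programming (SQP). We ask how far from a solution $\bx$ it may be started.

Convergence from some neighborhood of $\bx$ is well understood. Josephy proved it under Robinson's strong regularity \cite{Robinson}, and Dontchev \cite{Dontchev} obtained a convergent sequence under metric regularity. Bonnans \cite{Bonnans} used semistability, a form of strong subregularity, and assumed that the subproblems are solvable; see also \cite[Section~6]{CDK}. Solvability does not follow from strong subregularity \cite[Example~5.13]{GO}, but for variational inequalities it can be derived from degree theory \cite[Chapter~5 and Section~7.3]{FP}.

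For $F\equiv\{0\}$ the optimal radius is known under Lipschitz \cite{TW} and majorant conditions \cite{Wang,Ferreira}, and Argyros \cite{Argyros} enlarged it by using a center-Lipschitz constant as well. Ferreira and Silva \cite{FS}, our starting point, treated strongly regular generalized equations under a majorant condition scaled by the modulus $\lambda$ of strong regularity. They proved that some convergence radius exists, bounded above by the classical radius $\rho$ of the majorant function. Their further assertion that $\rho$ itself is the optimal radius needs an additional hypothesis (Remark~\ref{re:FS}). Related work covers monotone $F$ with center conditions \cite{AG}, explicit radii under metric regularity \cite{ANN}, and other relaxations of the hypotheses \cite{WO,FJPS}. The explicit radii that we know of are expressed through a modulus of strong or metric regularity, or a coercivity constant.

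We scale the majorant condition by the modulus $\mu\le\lambda$ of strong subregularity instead, and we keep track of the radius $\delta$ of the ball on which this property holds. For strongly regular problems, our main theorem shows that the optimal radius is
\[
\min\{\kappa,\rho,\rho_\delta\}\ \text{ in finite dimension},\qquad
\min\{\kappa,\rho,\rho_\delta,\nu_\lambda\}\ \text{ in Banach spaces}.
\]
All four numbers are explicit, and only $\nu_\lambda$ depends on $\lambda$. The gain over radii based on $\lambda$ is unbounded, even for complementarity problems in the plane (Example~\ref{ex:lcp}). The first formula also holds without strong or metric regularity when an index is nonzero, for instance for SQP under Bonnans' assumptions. The theorem allows a second, centered majorant, and the resulting $\rho$ exceeds the radius of \cite{Argyros} even when $F\equiv\{0\}$. Finally, optimality in this subject usually rests on one scalar example. Theorem~\ref{th:fixed} shows that, in the finite-dimensional Lipschitz case, our constant is nearly optimal for every linearization.

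Section~\ref{sec:pre} contains the regularity notions and a perturbation lemma. The main theorem is stated in Section~\ref{sec:main}, prepared in Section~\ref{sec:aux} and proved in Section~\ref{sec:proof}. Section~\ref{sec:cases} treats particular cases, and Section~\ref{sec:final} lists what remains open.

\section{Preliminaries}\label{sec:pre}
We write $B(x,a)$ and $B[x,a]$ for open and closed balls, with $B(x,\infty)$ the whole space. Lipschitz continuity of a set-valued mapping refers to the Hausdorff distance. Throughout, $\bx\in\Omega$ solves \eqref{eq:ge}, and the \emph{linearization} $G$ of $f+F$ at $\bx$ is given by
\[
q(z):=f(\bx)+f'(\bx)(z-\bx),\qquad G(z):=q(z)+F(z).
\]

\begin{definition}\label{def:sub}
The mapping $f+F$ is \emph{strongly subregular} at $\bx$ with modulus $\mu>0$ and size $\delta\in(0,\infty]$ if
\begin{equation}\label{eq:sub}
\|z-\bx\|\le\mu\|y\|\qquad\text{for all } z\in B(\bx,\delta),\ y\in G(z).
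\end{equation}
In this case we put $S(y):=G^{-1}(y)\cap B(\bx,\delta)$ for $y\in B(0,\delta/\mu)$.
\end{definition}

\begin{remark}\label{re:sr}
Strong regularity with modulus $\lambda$ means that there are neighborhoods $U$ of $\bx$ and $V$ of $0$ such that $s(y):=G^{-1}(y)\cap U$ is single-valued and $\lambda$-Lipschitz on $V$. Choose $\mu\le\lambda$ and $\delta$ with $B(\bx,\delta)\subset U$, $B(0,\delta/\mu)\subset V$ and $\|s(y)-\bx\|\le\mu\|y\|$ on $B(0,\delta/\mu)$. The choice $\mu=\lambda$ is always possible. Since \eqref{eq:sub} is trivial for $\|y\|\ge\delta/\mu$, Definition~\ref{def:sub} is satisfied, and $S=s$ on $B(0,\delta/\mu)$. We then call the problem \emph{strongly regular with constants $(\mu,\delta,\lambda)$}.
\end{remark}

The subproblems in \eqref{eq:newton} may have remote solutions, so, as in \cite{Bonnans,FS}, the iterates are localized. A \emph{Newton step} from $x\in\Omega$ is any $z\in B(\bx,\delta)$ with $0\in f(x)+f'(x)(z-x)+F(z)$. In a \emph{Newton sequence}, each $x_{k+1}$ is a Newton step from $x_k$. A number $a$ is a \emph{convergence radius} if Newton sequences exist from every point of $B(\bx,a)$ and all of them converge to $\bx$.

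We use three classical tools. By Schauder's theorem, a continuous self-map of a closed ball with relatively compact range has a fixed point. By Nadler's theorem \cite{Nadler}, so does a set-valued contraction of a complete metric space with nonempty, closed and bounded values. The third tool is the Brouwer degree \cite{Deimling}. It is invariant under homotopies without zeros on the boundary, a nonzero degree forces a zero, and a continuous injective map has degree $\pm1$ at a zero.

Let $X=Y=\R^m$ and let $F$ be maximal monotone. By Minty's theorem, $J:=(I+F)^{-1}$ is a continuous function on $\R^m$. For an affine map $g$, the solutions of $0\in g(z)+F(z)$ are the zeros of
\[
\Phi_g(z):=z-J(z-g(z)).
\]
If $\bx$ is an isolated zero of $G$, the \emph{index} of $G$ is the degree of $\Phi_q$ on a small ball around $\bx$. The next lemma is of a standard kind; compare \cite{FP}.

\begin{lemma}\label{le:index}
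In this setting the index is nonzero if $f+F$ is strongly regular at $\bx$, or if $\langle y,z-\bx\rangle\ge0$ for all $z$ near $\bx$ and all $y\in G(z)$.
\end{lemma}
\begin{proof}
Let $A=f'(\bx)$. The equation $\Phi_q(z)=w$ is equivalent to $w-Aw\in G(z-w)$. In the first case this gives $z=w+s(w-Aw)$ for $z$ near $\bx$. Thus $\Phi_q$ is injective near $\bx$ and the index is $\pm1$.

In the second case, replace $A$ in $q$ by $A+\theta I$, where $0<\theta\le\|A\|+1$. A zero $z$ near $\bx$ satisfies $-\theta(z-\bx)\in G(z)$, so $z=\bx$. Next, join $A+(\|A\|+1)I$ to $I$ by a segment. Its matrices are positive definite, so by monotonicity of $F$ the only zero is again $\bx$. The homotopy ends at $z\mapsto z-J(\bx-f(\bx))=z-\bx$, which has degree one.
\end{proof}

Solvability of the subproblems will come from any one of the following conditions.
\begin{itemize}
\item[\bf A1)] $S$ has a continuous selection, and $f'(x)-f'(\bx)$ is a compact operator for each $x\in\Omega$.
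\item[\bf A2)] $X=Y=\R^m$, $F$ is maximal monotone and the index of $G$ is nonzero.
\item[\bf A3)] $S$ has nonempty closed values and is $\lambda$-Lipschitz, where $\lambda\ge\mu$.
\end{itemize}
Condition {\bf A3} is a quantitative form of metric regularity. A strongly regular problem with constants $(\mu,\delta,\lambda)$ satisfies {\bf A3}, and in finite dimension it also satisfies {\bf A1}.

The next result replaces the Banach perturbation lemma used in \cite{FS}. Its first assertion is essentially \cite[Theorem~2.1]{CDK}.

\begin{lemma}\label{le:pert}
Assume \eqref{eq:sub}. Let $E\in Y$ and let $D:X\to Y$ be a bounded linear operator, with $\mu\|D\|<1$ and $\ell:=\mu\|E\|/(1-\mu\|D\|)<\delta$. Then every solution $z\in B(\bx,\delta)$ of
\begin{equation}\label{eq:pert}
E-D(z-\bx)\in G(z)
\end{equation}
lies in $B[\bx,\ell]$. Such a solution exists in each of the following cases:
\begin{itemize}
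\item[(a)] $S$ has a continuous selection and $D$ is compact;
\item[(b)] {\bf A2} holds;
\item[(c)] {\bf A3} holds and $\lambda\|D\|<1$.
\end{itemize}
In case (c) the solution is unique if $S$ is single-valued.
\end{lemma}
\begin{proof}
By \eqref{eq:sub}, a solution satisfies $\|z-\bx\|\le\mu\|E\|+\mu\|D\|\,\|z-\bx\|$. This is the first assertion.

For $z\in B[\bx,\ell]$ we have $\mu\|E-D(z-\bx)\|\le\ell<\delta$. Hence $\Gamma(z):=S(E-D(z-\bx))$ is defined, and $\Gamma(z)\subset B[\bx,\ell]$ by \eqref{eq:sub}. The solutions of \eqref{eq:pert} in $B(\bx,\delta)$ are exactly the fixed points of $\Gamma$. In case (a), the points $E-D(z-\bx)$ lie in a compact subset of $B[0,\ell/\mu]$. So $\Gamma$ has a continuous selection with relatively compact range, and Schauder's theorem applies. In case (c), $\Gamma$ is a contraction and Nadler's theorem applies. A single-valued contraction has only one fixed point.

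In case (b), take $a\in(\ell,\delta)$ and put $q_\theta(z):=q(z)+\theta[D(z-\bx)-E]$ for $\theta\in[0,1]$. The first assertion, applied to $\theta D$ and $\theta E$, shows that $\Phi_{q_\theta}$ has no zero with $\|z-\bx\|=a$. It also shows that $\bx$ is the only zero of $\Phi_{q_0}$ in $B[\bx,a]$. Thus the degree of $\Phi_{q_1}$ on $B(\bx,a)$ equals the index, and $\Phi_{q_1}$ has a zero there.
\end{proof}

\section{Local convergence of Newton's method}\label{sec:main}
We combine the majorant condition of \cite{Ferreira,FS} with a center condition of the kind used in \cite{Argyros,AG}.

\begin{definition}\label{def:maj}
Let $R\in(0,\infty]$ and $\kappa:=\sup\{t\in[0,R):B(\bx,t)\subset\Omega\}$. Two $C^1$ functions $\psi,\psi_0:[0,R)\to\R$ form a \emph{majorant pair} for $f$ with modulus $\mu$ if
\begin{align}
\mu\|f'(x)-f'(\bx+\tau(x-\bx))\|&\le\psi'(\|x-\bx\|)-\psi'(\tau\|x-\bx\|),\label{eq:rad}\\
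\mu\|f'(x)-f'(\bx)\|&\le\psi_0'(\|x-\bx\|)+1\label{eq:cen}
\end{align}
for all $x\in B(\bx,\kappa)$ and $\tau\in[0,1]$, and
\begin{itemize}
\item[\bf h1)] $\psi(0)=\psi_0(0)=0$ and $\psi'(0)=\psi_0'(0)=-1$;
\item[\bf h2)] $\psi'$ and $\psi_0'$ are strictly increasing.
\end{itemize}
\end{definition}
Condition \eqref{eq:cen} is no restriction, since $\psi_0=\psi$ is always admissible. Write $\omega:=\psi'+1$, $\omega_0:=\psi_0'+1$ and $\nu:=\sup\{t\in[0,R):\omega_0(t)<1\}$. For $t\in[0,\nu)$ define
\begin{equation}\label{eq:en}
e(t):=\int_0^t\min\{\omega(t)-\omega(s),\ \omega_0(t)+\omega_0(s)\}\,ds,\qquad n(t):=\frac{e(t)}{1-\omega_0(t)}.
\end{equation}
The relevant constants are
\begin{align*}
\rho&:=\sup\{a\in(0,\nu):n(t)<t\text{ for all }t\in(0,a]\},&
\rho_\delta&:=\sup\{t\in(0,\nu):n(t)<\delta\},\\
\nu_\lambda&:=\sup\{t\in(0,R):\lambda\omega_0(t)<\mu\},&
\sigma&:=\sup\{t\in(0,R):\psi_0(t)<0\}.
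\end{align*}

\begin{theorem}\label{th:main}
Let $f+F$ be strongly subregular at $\bx$ with modulus $\mu$ and size $\delta$, and let $(\psi,\psi_0)$ be a majorant pair for $f$ with modulus $\mu$. Put
\[
r_1:=\min\{\kappa,\rho,\rho_\delta\},\qquad r_2:=\min\{r_1,\nu_\lambda\}.
\]
Assume either {\bf A1} or {\bf A2} and let $r:=r_1$, or assume {\bf A3} and let $r:=r_2$.
\begin{itemize}
\item[(i)] We have $r>0$. A Newton step exists from every point of $B(\bx,r)$, and all such steps lie in $B(\bx,r)$. For $r=r_2$ the step is unique if $S$ is single-valued and {\bf A3} holds.
\item[(ii)] Let $0<t_0:=\|x_0-\bx\|<r$ and $t_{k+1}:=n(t_k)$. Then $\{t_k\}$ decreases strictly to $0$, and $t_{k+1}/t_k\to0$. Every Newton sequence from $x_0$ converges superlinearly to $\bx$, with
\begin{equation}\label{eq:rate}
\|x_k-\bx\|\le t_k,\qquad\|x_{k+1}-\bx\|\le n(\|x_k-\bx\|),\qquad k=0,1,\ldots.
\end{equation}
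If, for some $p\ge0$,
\begin{itemize}
\item[\bf h3)] $n(t)/t^{p+1}$ is nondecreasing on $(0,\nu)$,
\end{itemize}
then $\|x_{k+1}-\bx\|\le(t_{k+1}/t_k^{p+1})\|x_k-\bx\|^{p+1}$ for all $k$.
\item[(iii)] The point $\bx$ is the only solution of \eqref{eq:ge} in $B(\bx,\min\{\kappa,\delta,\sigma\})$.
\end{itemize}
Both radii are optimal. More precisely, fix $\psi,\psi_0,\kappa,\mu,\delta$ and $\lambda\ge\mu$, with $\psi'-\psi_0'$ nondecreasing and $\psi_0$ of class $C^2$ on $(0,R)$. The largest convergence radius common to all problems with these data is
\begin{itemize}
\item[(iv)] $r_1$ for strongly regular problems in finite dimension, for problems satisfying {\bf A1}, and for problems satisfying {\bf A2};
\item[(v)] $r_2$ for strongly regular problems in Banach spaces, or in Hilbert spaces, and for problems satisfying {\bf A3}, even those of dimension at most three.
\end{itemize}
\end{theorem}

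\begin{remark}\label{re:FS}
For a strongly regular problem take $\mu=\lambda$ and $\psi_0=\psi$. Then $n(t)=|t-\psi(t)/\psi'(t)|$ and $\nu_\lambda=\nu$. We recover the convergence and uniqueness statements of the main theorem of \cite{FS}, with the unspecified radius replaced by $\min\{\kappa,\rho,\rho_\delta\}$. If $\delta\ge\rho$, then $\rho_\delta\ge\rho$ and this radius is $\min\{\kappa,\rho\}$, as asserted there.

Some condition on $\delta$ is necessary. Let $f(x)=x-x|x|/2$, and let $F(z)=\{0\}$ for $|z|\le1/5$ and $F(z)=\emptyset$ otherwise. This problem is strongly regular at $0$ with $\lambda=1$, and $\psi(t)=t^2/2-t$ gives $\rho=2/3$. However, the subproblem at $x_0=1/2$ has no solution, since the only candidate is $-1/4$.
\end{remark}

\subsection{Preliminary results}\label{sec:aux}
We study the scalar iteration first, then one Newton step and the uniqueness of the solution, and finally the extremal problems.

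\begin{proposition}\label{pr:n}
The function $n$ is continuous and strictly increasing, $n(0)=0$, and $n(t)/t\to0$ as $t\downarrow0$. The constants $\rho,\rho_\delta,\nu_\lambda,\sigma$ are positive. For $t_0\in(0,\rho)$, the sequence $t_{k+1}=n(t_k)$ decreases strictly to $0$, and $t_{k+1}/t_k\to0$.
\end{proposition}
\begin{proof}
The integrand in \eqref{eq:en} is continuous, positive for $s<t$ and increasing in $t$. So $e$ and $n$ are continuous and strictly increasing. Since $e(t)\le2t\omega_0(t)$ and $\omega_0(0)=0$, we get $n(t)/t\to0$. Together with {\bf h1}, this shows that the constants are positive. On $(0,\rho)$ we have $0<n(t)<t$. Hence $\{t_k\}$ decreases to a fixed point of $n$ in $[0,\rho)$, which must be $0$, and $t_{k+1}/t_k=n(t_k)/t_k\to0$.
\end{proof}

For $x\in\Omega$ let
\[
D_x:=f'(x)-f'(\bx),\qquad E_x:=f(\bx)-f(x)-f'(x)(\bx-x).
\]
Since $f(x)+f'(x)(z-x)=q(z)+D_x(z-\bx)-E_x$, the Newton steps from $x$ are the solutions in $B(\bx,\delta)$ of \eqref{eq:pert} with $D=D_x$ and $E=E_x$.

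\begin{lemma}\label{le:err}
Let $(\psi,\psi_0)$ be a majorant pair for $f$ with modulus $\mu$. If $t=\|x-\bx\|<\min\{\kappa,\nu\}$, then $\mu\|D_x\|\le\omega_0(t)<1$ and $\mu\|E_x\|\le e(t)$.
\end{lemma}
\begin{proof}
The first bound is \eqref{eq:cen}. For the second, write
\[
\mu E_x=\int_0^1\mu\,[f'(x)-f'(\bx+\tau(x-\bx))](x-\bx)\,d\tau.
\]
By \eqref{eq:rad}, the integrand has norm at most $t[\omega(t)-\omega(\tau t)]$. By \eqref{eq:cen} and the triangle inequality, its norm is also at most $t[\omega_0(t)+\omega_0(\tau t)]$. Now substitute $s=\tau t$.
\end{proof}

In the next two lemmas the hypotheses of Theorem~\ref{th:main} are in force.

\begin{lemma}\label{le:step}
Let $t=\|x-\bx\|<\min\{\kappa,\rho_\delta\}$. Every Newton step $z$ from $x$ satisfies $\|z-\bx\|\le n(t)$. A step exists under {\bf A1} or {\bf A2}. If {\bf A3} holds and $t<\nu_\lambda$, a step exists, and it is unique when $S$ is single-valued.
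\end{lemma}
\begin{proof}
Lemma~\ref{le:err} gives $\mu\|E_x\|/(1-\mu\|D_x\|)\le n(t)<\delta$. If $t<\nu_\lambda$, it also gives $\lambda\|D_x\|\le\lambda\omega_0(t)/\mu<1$. Apply Lemma~\ref{le:pert}.
\end{proof}

\begin{lemma}\label{le:uniq}
The only solution of \eqref{eq:ge} in $B(\bx,\min\{\kappa,\delta,\sigma\})$ is $\bx$.
\end{lemma}
\begin{proof}
Let $z$ be a solution in this ball and $t=\|z-\bx\|$. Then $q(z)-f(z)\in G(z)$, so \eqref{eq:sub} and \eqref{eq:cen} give
\[
t\le\mu\|f(z)-q(z)\|\le\int_0^t\omega_0(s)\,ds=\psi_0(t)+t.
\]
The convex function $\psi_0$ is negative on $(0,\sigma)$. Hence $t=0$.
\end{proof}

For the rest of this subsection the data are fixed as in (iv) and (v), $\bx=0$ and $\Omega=B(0,\kappa)$. The first construction adapts the classical two-cycle \cite{TW,Ferreira} to a majorant pair.

\begin{lemma}\label{le:opt1}
Let $r_1<a\le\kappa$. There is a problem on $\R$ with the given data, strongly regular and satisfying {\bf A1}--{\bf A3}, and a point of $B(0,a)$ from which no Newton sequence converges to $0$.
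\end{lemma}
\begin{proof}
First, $r_1<\nu$. This is clear if $\nu=R$. If $\nu<R$, then $n(t)\to\infty$ as $t\uparrow\nu$, so $\rho<\nu$. If $r_1=\rho$, put $t:=\rho$; then $n(t)=t$ by continuity. Otherwise $r_1=\rho_\delta$, and we take $t\in(\rho_\delta,\min\{a,\nu\})$; then $n(t)>\delta$. Define
\[
w(s):=\max\{-\omega_0(s),\ \omega_0(t)-\omega(t)+\omega(s)\}\quad(0\le s\le t),\qquad w(s):=\omega_0(t)\quad(s>t).
\]
Since $\omega-\omega_0$ is nondecreasing, we have $|w|\le\omega_0$. For the same reason, both functions under the maximum vary by at most $\omega(s)-\omega(s')$ between $s'$ and $s\ge s'$. As $w(t)=\omega_0(t)$, the function $w$ has this property on $[0,R)$. Therefore
\[
f(x):=\frac1\mu\Big(x-\int_0^xw(|s|)\,ds\Big)
\]
satisfies \eqref{eq:rad} and \eqref{eq:cen}. With $F\equiv\{0\}$ we get $G(z)=z/\mu$, which has all the required regularity properties.

For $s\le t$, the difference $w(t)-w(s)$ is the integrand in \eqref{eq:en}. Hence
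\[
t-\frac{f(t)}{f'(t)}=-\frac{1}{1-w(t)}\int_0^t[w(t)-w(s)]\,ds=-n(t).
\]
Start at $x_0=t$. If $n(t)=t$, the iterates of \eqref{eq:newton} alternate between $t$ and $-t$, because $f$ is odd. If $n(t)>\delta$, there is no Newton step.
\end{proof}

In the last case, making $F$ empty outside $[-\delta,\delta]$ keeps the problem strongly regular with the same constants and leaves the subproblem with no solution at all.

The term $\nu_\lambda$ comes from the failure of Brouwer's theorem for maps in infinite dimension and for nonconvex-valued maps in the plane. We use Lipschitz variants of the examples of Kakutani \cite{Kakutani} and Strother \cite{Strother}.

\begin{lemma}\label{le:free}
Let $H=\ell_2$ or $H=\R^2$, let $\mathbb B$ be its closed unit ball and let $k>1$. There is a $k$-Lipschitz mapping $T:H\rightrightarrows\mathbb B$ with nonempty compact values and no fixed point. For $H=\ell_2$ it is single-valued.
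\end{lemma}
\begin{proof}
It suffices to find such a mapping $T_0:\mathbb B\rightrightarrows\mathbb B$ with some Lipschitz constant. Indeed, let $\Pi$ be the projection onto $\mathbb B$. Then $T(w):=(1-\eta)\Pi w+\eta T_0(\Pi w)$ is $k$-Lipschitz for small $\eta>0$. A fixed point of $T$ lies in $\mathbb B$, so it is a fixed point of $T_0$.

On $\ell_2$ take $T_0(w):=(1-\|w\|,w_1,w_2,\ldots)$. This map is $\sqrt2$-Lipschitz and preserves $\mathbb B$. A fixed point would have all coordinates equal, so it would be $0$, but $T_0(0)\ne0$.

On $\R^2$ let $T_0(w)$ be the unit circle if $\|w\|\le1/2$. Otherwise let it be the set of unit vectors $v$ with $\angle(v,w)\ge\|w\|-1/2$. There is no fixed point. Suppose $v\in T_0(w)\setminus T_0(w')$. Then $\|w'\|>1/2$, and rotating $v$ away from $w'$ gives
\[
d(v,T_0(w'))\le\|w'\|-\tfrac12-\angle(v,w').
\]
If $\|w\|\le1/2$, the right side is at most $\|w-w'\|$. If $\|w\|>1/2$, it is at most $\|w'\|-\|w\|+\angle(w,w')\le(1+\pi)\|w-w'\|$. Thus $T_0$ is Lipschitz.
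\end{proof}

\begin{lemma}\label{le:opt2}
Let $\nu_\lambda<t<\kappa$, and let $X=Y$ be $\ell_2$ or $\R^3$. There is a problem with the given data that satisfies {\bf A3}, and a point $x_0$ with $\|x_0\|=t$ at which the subproblem in \eqref{eq:newton} has no solution in $X$. In $\ell_2$ the problem is strongly regular with constants $(\mu,\delta,\lambda)$.
\end{lemma}
\begin{proof}
Write $X=\R u\oplus H$, where $u$ is a unit vector and $H=u^\perp$. Let $P$ be the orthogonal projection onto $H$, and put $x_0:=tu$. We first build $f$ so that $f'(x_0)$ acts on $H$ as $-dI$ with $d>1/\lambda$. We then choose $F$ so that the subproblem is a fixed point problem for $T$.

\emph{The function $f$.} Since $\lambda\omega_0(t)>\mu$, there is $\beta\in(0,1/2)$ with $(1-2\beta)\lambda\omega_0(t)>\mu$. The integral of $\omega_0'$ over the open set $O:=\{s\in(0,t):\omega_0'(s)>0\}$ equals $\omega_0(t)$. So there is a smooth function $\chi$, with $\chi'$ compactly supported in $O$, such that
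\[
\chi(0)=0,\qquad0\le\chi'\le(1-2\beta)\omega_0',\qquad d:=\chi(t)/\mu>1/\lambda.
\]
The function $(s\chi(s))''=2\chi'(s)+s\chi''(s)$ is also compactly supported in $O$. Hence there is $\varepsilon>0$ with $\varepsilon|(s\chi(s))''|\le\beta\omega_0'(s)$ on $(0,R)$.

On $H$ let $W(w):=\varepsilon w/\sqrt{\varepsilon^2+\|w\|^2}$. Then $\|W\|\le\varepsilon$, $\|W'\|\le1$, $W(0)=0$ and $W'(0)=I$. With $h(s):=\int_0^s\omega_0$, define $f(0):=0$ and
\[
\mu f(x):=\beta h(\|x\|)\,u-\|x\|\,\chi(\|x\|)\,W(Px/\|x\|),\qquad x\ne0.
\]
As $\chi$ vanishes near $0$ and $\omega_0(0)=0$, the function $f$ is $C^1$ and $f'(0)=0$. For a unit vector $v$ and $s>0$,
\[
\mu f'(sv)z=\beta\omega_0(s)\langle v,z\rangle u-(s\chi(s))'\langle v,z\rangle W(Pv)-\chi(s)W'(Pv)P\big(z-\langle v,z\rangle v\big).
\]
The derivative of this operator with respect to $s$ has norm at most
\[
\beta\omega_0'(s)+\varepsilon|(s\chi(s))''|+\chi'(s)\le\omega_0'(s).
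\]
Integration gives \eqref{eq:rad} with $\psi_0$ in place of $\psi$. This implies \eqref{eq:cen}, and it implies \eqref{eq:rad} because $\omega-\omega_0$ is nondecreasing. Since $Pu=0$,
\begin{equation}\label{eq:lin}
f(x_0)+f'(x_0)(z-x_0)=-\xi u-dz\quad\text{for } z\in H,\qquad\text{where }\xi:=\frac\beta\mu\,[t\omega_0(t)-h(t)]>0.
\end{equation}

\emph{The mapping $F$.} Take $k\in(1,\lambda d)$ and $T$ from Lemma~\ref{le:free}. Choose $c>0$ with $c/(d\xi)\le\min\{\mu,\lambda-k/d\}$, and set
\[
\Sigma(y):=\frac cd\,\min\Big\{1,\frac{|\langle y,u\rangle|}{\xi}\Big\}\,T(Py/c)\subset H,\qquad F:=\Sigma^{-1}.
\]
The mapping $\Sigma$ has nonempty compact values and is Lipschitz on $Y$ with constant $c/(d\xi)+k/d\le\lambda$. In particular, $F$ has closed graph. Also $\Sigma(y)\subset B[0,\mu\|y\|]$ for every $y$. Since $q=0$, we have $G^{-1}=\Sigma$. Thus $0$ solves \eqref{eq:ge}, and \eqref{eq:sub} and {\bf A3} hold for every $\delta$. In $\ell_2$ the mapping $\Sigma$ is single-valued, which gives strong regularity.

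A solution $z$ of the subproblem at $x_0$ would lie in the domain of $F$, hence in $H$. By \eqref{eq:lin} it would satisfy $z\in\Sigma(\xi u+dz)=(c/d)\,T(dz/c)$. Then $dz/c$ would be a fixed point of $T$, which is impossible.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}
\begin{proof}
Proposition~\ref{pr:n} gives $r>0$ and the statements on $\{t_k\}$. Since $n(t)\le t$ on $[0,r)$, Lemma~\ref{le:step} gives the rest of (i) and the second inequality in \eqref{eq:rate}. The first inequality follows by induction, because $n$ is increasing. Thus $x_k\to\bx$, and the rate is superlinear because $n(t)/t\to0$. Under {\bf h3} we have $n(s)\le(n(t_k)/t_k^{p+1})s^{p+1}$ for $0\le s\le t_k$. Taking $s=\|x_k-\bx\|$ completes (ii). Item (iii) is Lemma~\ref{le:uniq}.

By (i), (ii) and Remark~\ref{re:sr}, the numbers in (iv) and (v) are convergence radii for the classes named there. No convergence radius of a problem with $\Omega=B(\bx,\kappa)$ exceeds $\kappa$. The problem in Lemma~\ref{le:opt1} belongs to all these classes, so none of them has a common radius above $r_1$. By Lemma~\ref{le:opt2}, no class in (v) has a common radius above $\nu_\lambda$.
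\end{proof}

\section{Particular cases}\label{sec:cases}
We now compute the radii under H\"older and Smale conditions, and verify the hypotheses for variational inequalities and KKT systems. We then give a variant for nonisolated solutions.

\subsection{Under a H\"older-type condition}
\begin{theorem}\label{th:holder}
Assume \eqref{eq:sub} and one of {\bf A1}--{\bf A3}. Let $0<p\le1$, $0<L_0\le L$ and $R=\infty$. Suppose that, for $x\in B(\bx,\kappa)$ and $\tau\in[0,1]$,
\[
\|f'(x)-f'(\bx+\tau(x-\bx))\|\le L(1-\tau^p)\|x-\bx\|^p,\qquad\|f'(x)-f'(\bx)\|\le L_0\|x-\bx\|^p.
\]
Put
\[
K:=\frac p{p+1}\Big[L-(L-L_0)\Big(\frac{L-L_0}{L+L_0}\Big)^{1/p}\Big].
\]
Then {\bf h3} and all conclusions of Theorem~\ref{th:main}, including optimality, hold with
\[
n(t)=\frac{\mu Kt^{p+1}}{1-\mu L_0t^p},\quad\rho=[\mu(L_0+K)]^{-1/p},\quad\nu_\lambda=(\lambda L_0)^{-1/p},\quad\sigma=\Big(\frac{p+1}{\mu L_0}\Big)^{1/p},
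\]
and with $\rho_\delta$ the positive root of $\mu Kt^{p+1}/\delta+\mu L_0t^p=1$.
\end{theorem}
\begin{proof}
Take $\omega(t)=\mu Lt^p$ and $\omega_0(t)=\mu L_0t^p$. Then
\[
e(t)=\mu t^{p+1}\int_0^1\min\{L(1-\tau^p),\,L_0(1+\tau^p)\}\,d\tau.
\]
The second entry is the smaller one exactly when $\tau^p<(L-L_0)/(L+L_0)$, and integration gives $e(t)=\mu Kt^{p+1}$. The other formulas follow from the definitions.
\end{proof}

\begin{remark}
For $p=1$ we obtain
\[
\rho=\frac{2(L+L_0)}{\mu L_0(5L+L_0)}\ \ge\ \frac{2}{\mu(2L_0+L)}.
\]
For $F\equiv\{0\}$ the right side is the radius of \cite{Argyros}. The inequality is strict unless $L=L_0$, because $(L+L_0)(2L_0+L)-L_0(5L+L_0)=(L-L_0)^2$. The ratio of the two radii is unbounded as $L/L_0\to\infty$.
\end{remark}

If $f'$ is $L$-Lipschitz on $X$, Theorem~\ref{th:holder} gives the radius $2/(3\mu L)$ under {\bf A1} or {\bf A2}, provided $L>L_*:=2/(3\mu\delta)$. One may ask whether a particular $G$ allows much more. Fix $q$, $F$ and $\delta$. Let $r_G(L)$ be the supremum of the convergence radii common to all $f:X\to Y$ that have the affine approximation $q$ at $\bx$ and an $L$-Lipschitz derivative.

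\begin{theorem}\label{th:fixed}
Let $X$ and $Y$ be finite-dimensional, let $\mu\in(0,\infty)$ be the least constant in \eqref{eq:sub}, and assume {\bf A1} or {\bf A2}. Then
\begin{equation}\label{eq:br1}
\frac23\le\inf_{L>L_*}\mu L\,r_G(L)\le2\sqrt2-2\approx0.828.
\end{equation}
If the graph of $G$ coincides on $B(\bx,\delta)\times B(0,2\delta/\mu)$ with a cone with vertex $(\bx,0)$, then
\begin{equation}\label{eq:br2}
\limsup_{L\to\infty}\mu L\,r_G(L)\le\sqrt3-1\approx0.732.
\end{equation}
The constants $2/3$ and $\sqrt3-1$ are both attained by linearizations whose graph is a cone.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{th:holder}. For the upper bounds we construct a Newton sequence that ends at a second solution. Let $\bx=0$. Take $y\in G(z)$ with $0<\|z\|<\delta$, and put $u:=z/\|z\|$ and $\mu':=\|z\|/\|y\|$. We can make $\mu'\le\mu$ as close to $\mu$ as we wish. Let $u^*$ be a linear functional of norm one with $u^*(u)=1$. For $b\in(1,2]$ put
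\[
a:=\sqrt{b^2+2b}-b<1,\qquad c:=\frac{b^2}{2(b-1)}\ge b,\qquad\phi(\xi):=\int_0^\xi\min\{|s|,b\}\,ds.
\]
For $\alpha>0$ consider
\[
f(x):=q(x)-\alpha\,\phi\big(u^*(x)/\alpha\big)\,\frac y{\|z\|}.
\]
Its affine approximation at $0$ is $q$, and $f'$ is Lipschitz with constant $L=1/(\alpha\mu')$. The point $\eta\alpha u$ solves the subproblem at $\xi\alpha u$ if and only if
\[
\alpha\,[\phi(\xi)+\phi'(\xi)(\eta-\xi)]\,\frac y{\|z\|}\in G(\eta\alpha u).
\]
For $(\xi,\eta)=(-a,b)$ the bracket is $a^2/2+ab=b$. For $(\xi,\eta)=(b,c)$ and $(c,c)$ it is $bc-b^2/2=c$. So $-a\alpha u,\ b\alpha u,\ c\alpha u,\ c\alpha u,\ldots$ is a Newton sequence, provided that
\begin{equation}\label{eq:ray}
\eta\alpha<\delta\quad\text{and}\quad\frac{\eta\alpha}{\|z\|}\,(z,y)\in\operatorname{gph}G\qquad\text{for }\eta\in\{b,c\}.
\end{equation}
In that case $r_G(L)\le a\alpha$, that is, $\mu L\,r_G(L)\le a\mu/\mu'$.

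For $b=2$ we have $c=2$ and $a=2\sqrt2-2$. Then \eqref{eq:ray} holds with $\alpha=\|z\|/2$, and $L=2/(\mu'\|z\|)>L_*$. Letting $\mu'\to\mu$ proves \eqref{eq:br1}. In the conic case take $\mu'>\mu/2$, so that $\|y\|<2\delta/\mu$. For each $b$, condition \eqref{eq:ray} then holds whenever $c\alpha\le\|z\|$, hence for all large $L$. Letting $\mu'\to\mu$ and $b\downarrow1$ proves \eqref{eq:br2}.

Finally, let $X=Y=\R$, $q(z)=z$ and $\delta=\infty$. For $F\equiv\{0\}$ we have $\mu=1$, and the function of Lemma~\ref{le:opt1} with $\omega(s)=\omega_0(s)=Ls$ shows that $Lr_G(L)=2/3$.

If $F$ is the normal cone mapping of $[0,\infty)$, then again $\mu=1$. Let $|x_0|<(\sqrt3-1)/L$. By Lemma~\ref{le:step}, a step $x_1$ exists, and every step satisfies $0\le x_1\le n(|x_0|)<1/L$. For $0<x<1/L$ we have $f'(x)\ge1-Lx>0$ and $f(x)>0$. So on $[0,1/L)$ the step is unique and equals $\max\{0,x-f(x)/f'(x)\}$. This function is continuous, vanishes at $0$ and is smaller than $x$ for $x>0$. Hence $x_k\to0$, and $Lr_G(L)\ge\sqrt3-1$.
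\end{proof}

\begin{remark}
If the graph of $F$ is a finite union of polyhedra, then the graph of $G$ is a cone near $(\bx,0)$. The hypothesis of \eqref{eq:br2} then holds for all small $\delta$, unless the least constant $\mu$ tends to $0$ with $\delta$.
\end{remark}

\begin{remark}
Strong subregularity is necessary for a radius of order $1/L$. Suppose it fails for all moduli and sizes, and let $\bx=0$. There are nonzero $z_j\to0$ and $y_j\in G(z_j)$ with $\|y_j\|/\|z_j\|\to0$. Let $u_j^*$ have norm one and $u_j^*(z_j)=\|z_j\|$. For $f(x)=q(x)-(u_j^*(x)/\|z_j\|)^2y_j$, the constant sequence $z_j$ is a Newton sequence once $j$ is large. With $L_j:=2\|y_j\|/\|z_j\|^2+\|z_j\|^{-1/2}\to\infty$, we get $L_jr_G(L_j)\le L_j\|z_j\|\to0$.
\end{remark}

The next result gives two classes of problems with radius $r_1$. Neither class requires strong or metric regularity. For the second class, local convergence was proved by Bonnans \cite{Bonnans}. We write $N_C$ for the normal cone mapping of $C$.

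\begin{corollary}\label{cor:vi}
Condition \eqref{eq:sub} and {\bf A2} hold in each of the following cases.
\begin{itemize}
\item[(a)] $F=N_C$ for a closed convex subset $C$ of Euclidean space, and $\mu\langle q(z),z-\bx\rangle\ge\|z-\bx\|^2$ for all $z\in C\cap B(\bx,\delta)$.
\item[(b)] \eqref{eq:ge} is the KKT system of a nonlinear program with $C^2$ data, and $\bx$ is a KKT pair with a unique multiplier that satisfies the second-order sufficient condition. Here \eqref{eq:sub} holds for some $\mu$ and $\delta$.
\end{itemize}
\end{corollary}
\begin{proof}
(a) Let $z\in B(\bx,\delta)$ and $y\in G(z)$. Since $\bx\in C$, we have $\langle y-q(z),z-\bx\rangle\ge0$. Hence $\mu\langle y,z-\bx\rangle\ge\|z-\bx\|^2$. This gives \eqref{eq:sub}, and Lemma~\ref{le:index} gives {\bf A2}.

(b) Let the objective be $\varphi(v)$ and the constraints be $c_i(v)=0$ or $c_i(v)\le0$. Then $x=(v,\pi)$, $f(x)=(\nabla\varphi(v)+c'(v)^T\pi,\,-c(v))$ and $F=N_C$, where $C$ imposes $\pi_i\ge0$ for the inequalities. Let $M=c'(\bar v)$ and let $Q$ be the Hessian of the Lagrangian at $\bx=(\bar v,\bar\pi)$. For $\theta\in[0,1]$, obtain $G_\theta$ from $G$ by replacing $Q$ with $Q_\theta:=(1-\theta)Q+\theta I$.

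Let $\bx+(\xi,\eta)$ be a zero of $G_\theta$, so that $Q_\theta\xi+M^T\eta=0$. In a neighborhood of $\bx$ independent of $\theta$, complementarity gives the following.
\begin{itemize}
\item For inactive constraints, $\eta_i=0$.
\item For equalities and for constraints with $\bar\pi_i>0$, $(M\xi)_i=0$.
\item For the other constraints, $(M\xi)_i\le0\le\eta_i$ and $\eta_i(M\xi)_i=0$.
\end{itemize}
So $\xi$ is a critical direction and $\langle Q_\theta\xi,\xi\rangle=-\langle\eta,M\xi\rangle=0$. The second-order condition forces $\xi=0$. Then $\bar\pi+\eta$ is a multiplier, so $\eta=0$.

By homotopy invariance, $G$ has the same index as $G_1$. As $G_1$ is monotone, this index is nonzero by Lemma~\ref{le:index}. Finally, a mapping whose graph is a finite union of polyhedra is strongly subregular at each isolated zero \cite[Theorem~1.1]{CDK}. This gives \eqref{eq:sub}.
\end{proof}

\begin{example}\label{ex:lcp}
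Let $F=N_{\R^2_+}$, and let $f:\R^2\to\R^2$ have an $L$-Lipschitz derivative, with
\[
f(0)=0,\qquad f'(0)=A:=\begin{pmatrix}1&1-\varepsilon\\1-\varepsilon&1\end{pmatrix},\qquad0\le\varepsilon\le1.
\]
Since $\langle Az,z\rangle\ge\|z\|^2$ on $\R^2_+$, Corollary~\ref{cor:vi} applies with $\mu=1$ and $\delta=\infty$. Thus, for every $\varepsilon$, the iteration \eqref{eq:newton} is well defined from each point of $B(0,2/(3L))$ and converges to $0$, whichever solutions of the subproblems are chosen.

For $\varepsilon>0$ the problem is strongly regular. However, $G^{-1}=A^{-1}$ on an open cone, so $\lambda\ge1/\varepsilon$, and the Lipschitz radius of \cite{FS} is at most $2\varepsilon/(3L)$. For $\varepsilon=0$ even metric regularity fails: if $\tau'>\tau>0$, then $(0,\tau)\in G^{-1}(\tau,\tau)$ while $G^{-1}(\tau',\tau)=\{(\tau',0)\}$.
\end{example}

\subsection{Under a Smale-type condition}
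Smale's constant \cite{Smale} can likewise be computed with $\mu$ in place of $\lambda$.

\begin{theorem}
Assume \eqref{eq:sub} and one of {\bf A1}--{\bf A3}. Let $f$ be analytic, with
\[
\gamma:=\sup_{j\ge2}\big(\mu\|f^{(j)}(\bx)\|/j!\big)^{1/(j-1)}\in(0,\infty).
\]
Then (i)--(iii) of Theorem~\ref{th:main} hold, and {\bf h3} holds for $p=1$, with $R=1/\gamma$, $\sigma=1/(2\gamma)$, $n(t)=\gamma t^2/[2(1-\gamma t)^2-1]$ and
\[
\rho=\frac{5-\sqrt{17}}{4\gamma},\qquad\rho_\delta=\frac1{\gamma\big(2+\sqrt{2+1/(\gamma\delta)}\big)},\qquad\nu_\lambda=\frac1\gamma\Big(1-\sqrt{\frac\lambda{\lambda+\mu}}\Big).
\]
\end{theorem}
\begin{proof}
Let $\psi(t)=\psi_0(t)=t/(1-\gamma t)-2t$. The Taylor series at $\bx$ represents $f$ on $B(\bx,\kappa)$. So for $t=\|x-\bx\|<\kappa$ the left side of \eqref{eq:rad} is at most
\[
\sum_{j\ge2}j(\gamma t)^{j-1}(1-\tau^{j-1})=\psi'(t)-\psi'(\tau t).
\]
Here $e(t)=t\psi'(t)-\psi(t)=\gamma t^2/(1-\gamma t)^2$, which gives $n$ and {\bf h3}. The constants are found by solving $\psi(t)=0$, $n(t)=t$, $n(t)=\delta$ and $\lambda\omega_0(t)=\mu$.
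\end{proof}

\subsection{Under metric regularity alone}
Ferreira and Silva \cite{FS} asked for a version of their result under metric regularity. The solution then need not be isolated, so one can only expect some Newton sequence to converge to $\bx$, as in \cite{Dontchev,ANN}. The Lyusternik--Graves iteration \cite{DR}, combined with Lemma~\ref{le:err}, gives the optimal radius here too.

\begin{theorem}
Let $(\psi,\psi_0)$ be a majorant pair for $f$ with modulus $\mu$. Instead of \eqref{eq:sub}, assume that
\[
d(z,G^{-1}(y))\le\mu\|y-y'\|\qquad\text{for all }y,y'\in B(0,\delta/\mu),\ z\in G^{-1}(y')\cap B(\bx,\delta).
\]
For each $x_0\in B(\bx,r_1)$ and $\varepsilon>0$, some Newton sequence from $x_0$ converges to $\bx$ and satisfies $\|x_{k+1}-\bx\|\le(1+\varepsilon)\,n(\|x_k-\bx\|)$. For data as in Theorem~\ref{th:main}(iv), the radius $r_1$ is optimal.
\end{theorem}
\begin{proof}
From $\bx$ we always take the step $\bx$, so let $t_0=\|x_0-\bx\|>0$. By Proposition~\ref{pr:n}, $\theta:=\sup_{0<t\le t_0}n(t)/t<1$. We may assume $(1+\varepsilon)\theta<1$. It then suffices to find, for $0<t=\|x-\bx\|\le t_0$, a Newton step from $x$ in $B[\bx,(1+\varepsilon)n(t)]$.

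By Lemma~\ref{le:err}, there is $\mu'>\mu$ with $\mu'\|D_x\|<1$ and
\[
\ell:=\frac{\mu'\|E_x\|}{1-\mu'\|D_x\|}<\min\{\delta,(1+\varepsilon)n(t)\}.
\]
Start from $z_0=\bx$ and $y_0=0$. Put $y_{j+1}:=E_x-D_x(z_j-\bx)$, and choose $z_{j+1}\in G^{-1}(y_{j+1})$ with $\|z_{j+1}-z_j\|\le\mu'\|y_{j+1}-y_j\|$. By induction, $\|y_{j+1}-y_j\|\le(\mu'\|D_x\|)^j\|E_x\|$. Hence $\mu'\|y_{j+1}\|\le\ell$ and $\|z_j-\bx\|\le\ell$, so each choice is possible. Both sequences are Cauchy. Since $G$ has closed graph, the limit of $\{z_j\}$ is the required step. Optimality follows from Lemma~\ref{le:opt1}, whose linearization $G(z)=z/\mu$ satisfies the hypothesis.
\end{proof}

\section{Final remarks}\label{sec:final}
The two moduli play different roles. The subregularity modulus $\mu$ controls the error of a Newton step. The regularity modulus $\lambda$ matters only for the existence of the step, and only when no topological argument is available.

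Three questions remain open. Conditions {\bf A1}--{\bf A3} are sufficient for solvability, and we do not have a necessary and sufficient condition. Theorem~\ref{th:fixed} places the constant of a conic linearization between $2/3$ and $\sqrt3-1$, but does not compute it from $G$. Finally, our extremal functions are not analytic, so we do not claim that the Smale-type radii are optimal among analytic functions.

\end{document}
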